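# Sharpness of Wide Neural Networks: A Dichotomy under the Maximal Update Parametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the maximal update parametrization (μP), learning rates tuned on narrow networks remain good on wide ones. A proposed explanation is that the *sharpness*, the largest eigenvalue of the loss Hessian along training, becomes independent of the width. It rests on experiments and on an analysis of two-layer linear networks.

We determine when the sharpness has an infinite-width limit, for fully connected networks of any fixed depth after any fixed number of gradient steps. For piecewise linear activations such as ReLU, the sharpness converges. The limit is the top of the spectrum of an explicit operator, and can differ from the top eigenvalue of the tangent kernel. For every other activation in a broad class, including tanh, GELU, SiLU and ELU, the sharpness diverges at rate $\sqrt{\log n}$ in the width $n$ as long as the data are not fitted. We identify the leading term, which is produced by single neurons.

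Both results come from Gaussian conditioning on the training trajectory. Montanari and Wang used this method to locate Hessian outliers when the data are Gaussian. We apply it to the initial weights, with deterministic data.

## 1 Introduction

A large network is usually too expensive to tune directly. Practitioners therefore tune a small one and transfer the result, using a scaling of the layers known as μP [YH21, Y+21]. It is natural to ask what the two loss landscapes have in common.

We consider inputs $x_1,\dots,x_p\in\mathbb R^d$ and a network with $L\ge2$ hidden layers of width $n$:
$$h^1_a=Ux_a,\qquad z^l_a=\phi(h^l_a),\qquad h^l_a=W^lz^{l-1}_a\ \ (2\le l\le L),\qquad f_a=\tfrac1n v^{\mathsf T}z^L_a .$$
The parameters are $\theta=(U,W^2,\dots,W^L,v)$ and the risk is $R(\theta)=p^{-1}\sum_a\ell_a(f_a)$. Training under μP is gradient descent (GD) for the norm
$$\|\theta\|^2=\tfrac1n\|U\|_F^2+\sum_l\|W^l\|_F^2+\tfrac1nv^{\mathsf T}v ,\tag{1}$$
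with a step size $\eta$ independent of $n$. Let $H_n(t)$ be the Hessian of $R$ for this norm after $t$ steps. Its largest eigenvalue is the sharpness, the quantity that is compared with $2/\eta$ in the study of stability [C+21].

Noci, Meterez, Hofmann and Orvieto [NMHO24] observed that sharpness curves at different widths nearly coincide. They named this *super consistency* and proposed it as an explanation of learning rate transfer. For deep nonlinear networks, two basic questions behind this proposal have, to our knowledge, remained open.

- **Q1.** Does the sharpness at step $t$ converge as $n\to\infty$?
- **Q2.** If it does, what is the limit? Is it determined by the neural tangent kernel?

Infinite-width theory does not answer them. It describes averages over neurons, and hence any fixed number of Hessian-vector products. This bounds the sharpness only from below, since an eigenvector may have vanishing overlap with all the vectors so computed. Random matrix theorems do not apply directly either, because the Hessian multiplies the weights by diagonal matrices computed from those same weights.

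### 1.1 Main results: An informal overview

We keep $d,p,L,t$ fixed and let $n\to\infty$.

**Extreme eigenvalues of trained networks.** Consider any symmetric polynomial in the trained weights, the matrices $\operatorname{diag}\phi'(h^l_a)$, and rank-one matrices formed from the trajectory. Its extreme eigenvalues converge to those of an explicit operator (Theorem 1).

**Piecewise linear activations.** For each $k$, the $k$-th largest eigenvalue of $H_n(t)$ converges, whatever the step sizes (Theorem 2(a)). In the example of Section 4 the limit is about $1.90$, while the tangent kernel equals $0.75$.

**Curved activations.** The sharpness is of order $\sqrt{\log n}$, and is asymptotic to the largest curvature of a single neuron (Theorem 2(b)). This happens even with bounded readout weights. If training converges stably to zero loss, width independence is recovered after $O(\log n)$ steps (Theorem 3).

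**Outline of the paper.** Section 2 states the results and Section 3 draws consequences. Section 4 works out examples, Section 5 outlines the proofs, and Section 6 lists open problems. The appendices contain the proofs.

### 1.2 Related literature

**Infinite-width limits.** Yang and Hu [YH21] derived the μP limit, and Bordelon and Pehlevan [BP22] gave a mean field description. Chizat, Colombo, Fernández-Real and Figalli [CCFF24] represented the limit of deep linear networks by operators on sequence spaces, and our operator model is of a similar kind. Chen, Yang, Zhao and Gu [CYZG25] proved linear independence of μP features for a class of smooth activations. Lemma 2.1 contains a version that allows kinks.

**Spectra of networks.** The mathematical analysis of sharpness in [NMHO24, KHB25] concerns two-layer linear networks. Jacot, Gabriel and Hongler [JGH20] computed moments of the Hessian along training in the kernel regime. For Jacobians, the bulk spectrum predicted in [PSG17] was justified in [Pas20, Yan20]. Convergence of the bulk does not control extreme eigenvalues. Lauditi, Pehlevan and Bordelon [LPB26] study outliers of trained weight matrices by statistical physics methods.

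**Conditioning and outliers.** Gaussian conditioning on an iteration goes back to [Bol14, BM11], and Celentano [Cel24] used it to prove local convexity near an iterate. Our starting point is the work of Montanari and Wang [MW26]. For a bounded number of neurons and Gaussian data, they condition on the GD trajectory, write a Hessian block as an independent matrix plus a finite-rank term, and locate the outliers through the resolvent. We follow this plan for arbitrary polynomials in several weight matrices. For the independent part we use the strong asymptotic freeness theorem of Collins and Male [CM14]. Outliers of polynomials with independent spikes are treated in [BBC21].

### 1.3 Summary of notations

For a vector or matrix $z$ with $n$ rows we write $z^*=z^{\mathsf T}/n$. On $\mathbb R^n$ we use $\langle z,z'\rangle=z^*z'$ and $\|z\|^2=z^*z$. We write $|\cdot|$ for the Euclidean norm in fixed dimension, and $\|\cdot\|$ for the norm of an operator. Functions and products of vectors act entrywise. The projection on the column span of $X$ is $\Pi_X$.

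For a bounded symmetric operator $P$, set
$$\lambda_k(P)=\sup_{\dim E=k}\ \min_{w\in E,\ \|w\|=1}\langle w,Pw\rangle .$$
For a matrix, this is the $k$-th largest eigenvalue. A bar denotes an infinite-width limit. Random quantities converge in probability, and "w.h.p." means with probability tending to one. Constants $c,C$ do not depend on $n$.

## 2 Results

### 2.1 Problem setup and assumptions

Backpropagation computes $g^L_a=v$, $\delta^l_a=\phi'(h^l_a)g^l_a$ and $g^{l-1}_a=(W^l)^{\mathsf T}\delta^l_a$. For the norm (1),
$$\nabla f_a=\big(\delta^1_ax_a^{\mathsf T},\ (\delta^l_a(z^{l-1}_a)^*)_{l},\ z^L_a\big).$$
We train by
$$\theta(s+1)=\theta(s)-\sum_ar_a(s)\nabla f_a(\theta(s)),\qquad r_a(s)=\eta_{s,a}\,\ell_a'(f_a(s)),$$
with deterministic $\eta_{s,a}\ge0$. This allows any schedule of step sizes and minibatches. Full-batch GD is the case $\eta_{s,a}=\eta/p$.

**Assumption 1.**

(a) The inputs are nonzero, and no two are parallel or orthogonal.

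(b) $\phi$ is continuous and not affine. The set $\mathcal N$ of points where it is not real-analytic is finite, and $\phi',\phi''$ are bounded outside $\mathcal N$.

(c) $\ell_a\in C^2(\mathbb R)$.

(d) All initial entries are independent. Those of $U$ are $\mathsf N(0,1)$ and those of $W^l$ are $\mathsf N(0,1/n)$. Those of $v$ have a fixed sub-Gaussian law, not concentrated at zero.

Derivatives of $\phi$ that do not exist are set to zero.

To write the Hessian, take a direction $\dot\theta$ and define $T\dot\theta=(\alpha,\beta)\in(\mathbb R^n)^{2pL}$ by
$$\alpha^1_a=\dot Ux_a,\qquad\alpha^l_a=\dot W^lz^{l-1}_a,\qquad\beta^{l-1}_a=(\dot W^l)^{\mathsf T}\delta^l_a,\qquad\beta^L_a=\dot v .$$
Put $D^l_a=\operatorname{diag}\phi'(h^l_a)$ and $\rho_a=\ell_a'(f_a)/p$. The first variations are
$$\dot h^1_a=\alpha^1_a,\qquad\dot h^l_a=\alpha^l_a+W^lD^{l-1}_a\dot h^{l-1}_a,\qquad\dot f_a=\langle\beta^L_a,z^L_a\rangle+\sum_l\langle\delta^l_a,\alpha^l_a\rangle.\tag{2}$$
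Differentiating once more gives
$$\langle\dot\theta,H_n\dot\theta\rangle=\underbrace{\frac1p\sum_a\ell_a''(f_a)\dot f_a^2+2\sum_{a,l}\rho_a\langle\beta^l_a,D^l_a\dot h^l_a\rangle}_{=:\ \langle T\dot\theta,\,MT\dot\theta\rangle}+\sum_{a,l}\rho_a\big\langle g^l_a\phi''(h^l_a),(\dot h^l_a)^2\big\rangle .\tag{3}$$
Through (2), the bracketed expression defines a symmetric operator $M$ on all of $(\mathbb R^n)^{2pL}$.

The operator $S=TT^*$ is also explicit. It sends $(\alpha,\beta)$ to $(\tilde\alpha,\tilde\beta)$, where $\tilde\alpha^1_a=\sum_b(x_a\cdot x_b)\alpha^1_b$, $\tilde\beta^L_a=\sum_b\beta^L_b$, and for $l\ge2$
$$\begin{aligned}\tilde\alpha^l_a&=\sum_b\big(\langle z^{l-1}_a,z^{l-1}_b\rangle\alpha^l_b+\delta^l_b(z^{l-1}_a)^*\beta^{l-1}_b\big),\\ \tilde\beta^{l-1}_a&=\sum_b\big(\langle\delta^l_a,\delta^l_b\rangle\beta^{l-1}_b+z^{l-1}_b(\delta^l_a)^*\alpha^l_b\big).\end{aligned}\tag{4}$$

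### 2.2 Preliminaries: The limit of the trajectory

Write $A^l=W^l(0)$, so that
$$W^l(t)=A^l-\sum_{s<t}\sum_ar_a(s)\,\delta^l_a(s)\,z^{l-1}_a(s)^*.\tag{5}$$
Training accesses $A=A^l$ only through *queries*. At each time there is a forward query $A[z^{l-1}_1,\dots,z^{l-1}_p]$ and a backward query $A^{\mathsf T}[\delta^l_1,\dots,\delta^l_p]$.

At any stage, let $X$ and $Y$ collect the inputs of the earlier forward and backward queries to $A$. Conditionally on $U(0)$, $v(0)$ and all answers so far, the matrices $A^l$ are independent, and
$$A\overset d=A\Pi_X+\Pi_YA\Pi_X^\perp+\Pi_Y^\perp G\,\Pi_X^\perp,\tag{6}$$
where $G$ is a fresh copy of $A$ [Bol14, BM11]. The answer to the next forward query $Z$ can therefore be generated as
$$AZ=(AX)\Lambda_1+Y\Lambda_2+\Xi\,\Sigma^{1/2}.\tag{7}$$
Here $\Xi\in\mathbb R^{n\times p}$ has fresh $\mathsf N(0,1)$ entries, and
$$\begin{gathered}\Lambda_1=(X^*X)^{-1}X^*Z,\qquad Z_\perp=Z-X\Lambda_1,\qquad\Sigma=Z_\perp^*Z_\perp,\\ \Lambda_2=(Y^*Y)^{-1}\big[(A^{\mathsf T}Y)^*Z_\perp-Y^*\Xi\,\Sigma^{1/2}\big].\end{gathered}$$
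We use pseudoinverses when necessary. Backward queries are symmetric.

We generate all answers in this way, through the backward pass at time $t$. We then generate the matrices by (6), with independent $G^2,\dots,G^L$. All vectors of $\mathbb R^n$ computed along the way are called *trajectory vectors*.

Let $\omega_i$ consist of row $i$ of $U(0)$, of $v(0)$ and of every $\Xi$. The $\omega_i$ are i.i.d. copies of a sub-Gaussian vector $\omega$, and are independent of the $G^l$. The *limit recursion* is the same computation on functions of $\omega$, with inner products replaced by expectations. It assigns a random variable $\bar z(\omega)$ to each trajectory vector $z$, and a number to each scalar.

**Assumption 2.** For every $s<t$, the vector $\bar r(s)\in\mathbb R^p$ is nonzero.

This says that the limiting network has not stopped moving. It is automatic for the logistic loss, provided each step uses some sample.

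**Lemma 2.1.** *Under Assumptions 1 and 2, the limit recursion is well defined up to time $t$, and $\bar\Sigma\succ0$ at every query. Moreover:*

*(a) All scalars converge. Each trajectory vector satisfies $n^{-1}\sum_i(z_i-\bar z(\omega_i))^2\to0$, and w.h.p. $|z_i|\le C(1+|\omega_i|)$ for all $i$. This bound needs only the part of $\omega_i$ drawn by the time $z$ is computed.*

*(b) $(\bar U(t),\bar h^2(t),\dots,\bar h^L(t))$ has a density and full support in $\mathbb R^{d+p(L-1)}$.*

*(c) W.h.p. no preactivation up to time $t$ lies in $\mathcal N$. In particular, (3) is the true Hessian.*

### 2.3 Result I: Extreme eigenvalues of polynomials in trained weights

Let $\mathcal H=L^2(\omega)$ and $\mathcal J=\{2,\dots,L\}\times\{+,-\}$. We use the Fock space of free probability,
$$\mathcal F=\bigoplus_{m\ge0}(\mathcal H\otimes\mathbb R^{\mathcal J})^{\otimes m}\otimes\mathcal H .$$
Bounded functions of $\omega$ act by multiplication on the leftmost factor. This defines $\bar D^l_a=\phi'(\bar h^l_a(t))$. Each $\bar z$ is a vector in the summand $m=0$, and $\bar z\bar y^*$ is the corresponding rank-one operator.

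For $j\in\mathcal J$ let $b_jw=1\otimes e_j\otimes w$, and put $\bar G^l=b_{l,+}+b_{l,-}^*$. In (6), the operators $\Pi_X$, $\Pi_Y$, $A\Pi_X$ and $\Pi_YA$ are finite combinations of rank-one matrices of trajectory vectors. Barring every term of (5) and (6) thus defines a bounded operator $\bar W^l(t)$ on $\mathcal F$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $P_n$ be a symmetric array, of fixed size, of polynomials in $W^l(t)$, $W^l(t)^{\mathsf T}$, $D^l_a(t)$ and rank-one matrices $zy^*$ of trajectory vectors. The monomials are fixed, and their coefficients may be random if they converge to constants. Let $\bar P$ be the same array in the barred operators. Then for every fixed $k$,*
$$\lambda_k(P_n)\to\lambda_k(\bar P).$$

### 2.4 Main results: Convergence and divergence of the sharpness

#### 2.4.1 Results at fixed time $t$

With all quantities taken at time $t$, define $p\times p$ matrices by $\Theta^1_{ab}=x_a\cdot x_b$ and
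$$\Theta^{l+1}_{ab}=\mathbb E[\bar z^l_a\bar z^l_b]+\mathbb E[\phi'(\bar h^l_a)\phi'(\bar h^l_b)]\,\Theta^l_{ab}.$$
The *curvature of neuron $i$ in layer $l$* is the $p\times p$ matrix
$$\mathsf C^l_i=(\Theta^l)^{1/2}\operatorname{diag}_a\big(\bar\rho_a\,\phi''(h^l_{a,i})\,g^l_{a,i}\big)(\Theta^l)^{1/2}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $k$.*

*(a) If $\phi$ is piecewise linear, then*
$$\lambda_k(H_n(t))\to\max\big\{0,\ \lambda_k(\bar S^{1/2}\bar M\bar S^{1/2})\big\}<\infty .$$

*(b) If $\phi$ is not piecewise linear and $\bar\rho(t)\ne0$, then w.h.p.*
$$c\sqrt{\log n}\le\lambda_k(H_n(t))\le C\sqrt{\log n}.$$
*More precisely,*
$$\lambda_k(H_n(t))=\lambda_k\Big(\bigoplus_{l,i}\mathsf C^l_i\Big)+o_P(\sqrt{\log n}).\tag{8}$$

*(c) In case (b), suppose $t=0$ and $v(0)$ is standard Gaussian. Then*
$$\frac{\lambda_k(H_n(0))}{\sqrt{2\log n}}\to\max_l\sup_{h,w}\Big\|\sum_a\bar\rho_a\phi''(h_a)w_a^2\,\bar g^l_a\Big\|_{L^2}.$$
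*Here $h$ ranges over the points of the support of $\bar h^l$ with no coordinate in $\mathcal N$, and $w=(\Theta^l)^{1/2}u$ with $|u|=1$.*

**Remark 2.1.** For full-batch GD, convergence in (a) holds without Assumption 2. Suppose $s<t$ is the first time with $\bar r(s)=0$. By induction on $t$, we have $\|\theta(t)-\theta(s)\|\to0$ and $\rho(t)\to0$. By Lemma 2.1 at time $s$, the limiting preactivations have no atoms and the $g^l_a(s)$ are uniformly square integrable. Hence each $\nabla f_a$ moves by $o_P(1)$, and (3) gives $\|H_n(t)-H_n(s)\|\to0$.

#### 2.4.2 Results for large time $t$

Consider full-batch GD with $\ell_a(f)=(f-y_a)^2/2$. Let $K_{ab}=\langle\nabla f_a,\nabla f_b\rangle/p$ be the tangent kernel.

**Assumption 3.** We have $\sum_t|\bar f(t)-y|<\infty$, and for large $t$ the spectrum of $\bar K(t)$ stays in a compact subset of $(0,2/\eta)$.

**Theorem 3.** *Let $\phi\in C^1$. Let Assumptions 1 and 3 hold, and let Assumption 2 hold for all $t$. Then $\bar K(t)$ has a limit $K_\infty$, and for some $C_0$,*
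$$\sup_{t\ge C_0\log n}\big|\lambda_1(H_n(t))-\lambda_1(K_\infty)\big|\to0 .$$

Given the other hypotheses, the proof shows that Assumption 3 holds when $v(0)$ is centered, $\eta<2/\lambda_1(\bar K(0))$ and $|y|$ is small enough.

## 3 Consequences and discussion of main results

### 3.1 Sharpness and stability

For a curved activation and any fixed $\eta>0$, a wide enough network violates $\lambda_1\le2/\eta$ at each fixed step at which the data are not fitted. Its outputs nevertheless have a finite limit, by Lemma 2.1. The large eigenvalues come from a vanishing fraction of the neurons, which does not affect averages. So for these activations, learning rate transfer cannot be derived from convergence of the sharpness.

This is compatible with the experiments in [NMHO24]. The leading term in (8) is proportional to the residuals. Moreover, $\sqrt{\log n}$ grows only by a factor of about $1.36$ from width $2^7$ to width $2^{13}$. Theorems 2 and 3 together show that the limits of large width and large time need not commute.

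### 3.2 Weights and Jacobians

Theorem 1 covers curved activations too. Apply it to $J^{\mathsf T}J$, where $J$ is a trained weight matrix or a Jacobian $W^LD^{L-1}_a\cdots W^2D^1_a$. It follows that the top singular values of these matrices have deterministic limits at every step.

## 4 Examples

Take one unit input, the square loss with label $y\neq0$, a standard Gaussian readout, and $t=0$.

**Curved activations.** Theorem 2(c) becomes
$$\lambda_1(H_n(0))\sim|y|\,\sup|\phi''|\,\max_l\big(\Theta^l\|\bar g^l\|_{L^2}\big)\sqrt{2\log n}.$$

**ReLU with $L=2$.** Delete the inactive neurons. Multiply each remaining row of $W^2$, together with its readout weight, by a random sign, in the spirit of [HN20]. After rescaling, the Hessian becomes
$$\tfrac14\nabla F\nabla F^{\mathsf T}-\tfrac{y}{\sqrt2}\nabla^2F+o_P(1),\qquad F(u,W,v)=v^{\mathsf T}Wu .$$
Here $u,v$ have Euclidean length $1+o_P(1)$. The matrix $W$ is Gaussian, independent of them and asymptotically square, with singular values filling $[0,2]$.

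Eliminate the $W$ block from $\lambda-\nabla^2F$. This leaves $\kappa-\mathbb W-(uv^{\mathsf T}+vu^{\mathsf T})/\lambda$, where $\kappa=\lambda-1/\lambda$ and $\mathbb W$ is the symmetric dilation of $W$. The bulk edge is therefore at $\kappa=2$, that is, $\lambda=1+\sqrt2$.

Above the edge, the isotropic semicircle law replaces $(\kappa-\mathbb W)^{-1}$ by $q=(\kappa-\sqrt{\kappa^2-4})/2$. Since $q<\lambda$, the matrix $\nabla^2F$ has no outlier. Solving the linear system gives
$$\nabla F^{\mathsf T}(\lambda-\nabla^2F)^{-1}\nabla F\to m(\lambda):=2\kappa\,\frac{\lambda q-1}{1-q/\lambda}-\frac1\lambda .$$
At the edge, $m=5+3\sqrt2$. By the rank-one perturbation formula, the sharpness converges to $|y|\lambda_*/\sqrt2$, where:

- if $2\sqrt2|y|<5+3\sqrt2$, then $\lambda_*>1+\sqrt2$ solves $m(\lambda_*)=2\sqrt2|y|$;
- otherwise, $\lambda_*=1+\sqrt2$.

The tangent kernel tends to $3/4$ for every $y$. The limiting sharpness tends to $3/4$ as $y\to0$, but is about $1.90$ at $y=1$. So the kernel does not determine it.

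## 5 Outline of the proofs

### 5.1 Step 1: Gaussian conditioning

By (5) and (6), each trained matrix is a finite-rank perturbation of a matrix $G^l$ independent of all the $D^l_a$. We show that every query reveals a nondegenerate Gaussian vector. This keeps the coefficients of the perturbation bounded. It also gives the full support in Lemma 2.1(b), which is essential: a single neuron with an activation pattern absent from the limit could create an outlier.

### 5.2 Step 2: Locating the outliers

Write $P_n=B_n+F_n$, where $B_n$ is the independent part and $F_n$ has bounded rank. An eigenvector $w$ with eigenvalue $\lambda$ above the spectrum of $B_n$ satisfies $w=(\lambda-B_n)^{-1}F_nw$. It is therefore close to the span of finitely many vectors whose inner products converge. This lets us transport it to $\mathcal F$.

### 5.3 Step 3: Single-neuron curvature

The last term of (3) contains the vectors $g^l_a$, whose largest entries are of order $\sqrt{\log n}$. Only $o(n)$ neurons matter at this scale. Conditioning shows that the gradients of their preactivations are asymptotically orthogonal across neurons, which gives (8).

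## 6 Discussions and conclusions

For the networks studied here, and while the data are not fitted, the sharpness has an infinite-width limit exactly when the activation is piecewise linear. Three problems remain.

(i) Super consistency in [NMHO24] also asks that finite-width errors not accumulate over time. For piecewise linear activations we prove convergence on every fixed horizon, but neither a rate nor uniformity in $t$.

(ii) The constant in Theorem 2(c) is computed only at initialization. For $t\ge1$, (8) reduces it to an extreme value problem.

(iii) Normalization layers and attention would require analogues of Lemma 2.1.

## References

[BBC21] S. Belinschi, H. Bercovici, M. Capitaine. On the outlying eigenvalues of a polynomial in large independent random matrices. *IMRN*, 2021.

[BM11] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

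[Bol14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[BP22] B. Bordelon, C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. *NeurIPS*, 2022.

[C+21] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

[CCFF24] L. Chizat, M. Colombo, X. Fernández-Real, A. Figalli. Infinite-width limit of deep linear neural networks. *Comm. Pure Appl. Math.*, 2024.

[Cel24] M. Celentano. Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. *Ann. Probab.*, 2024.

[CM14] B. Collins, C. Male. The strong asymptotic freeness of Haar and deterministic matrices. *Ann. Sci. ÉNS*, 2014.

[CYZG25] Z. Chen, G. Yang, Q. Zhao, Q. Gu. Global convergence and rich feature learning in $L$-layer infinite-width neural networks under μP parametrization. *ICML*, 2025.

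[HN20] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 2020.

[JGH20] A. Jacot, F. Gabriel, C. Hongler. The asymptotic spectrum of the Hessian of DNN throughout training. *ICLR*, 2020.

[KHB25] D. S. Kalra, T. He, M. Barkeshli. Universal sharpness dynamics in neural network training. *ICLR*, 2025.

[LPB26] C. Lauditi, C. Pehlevan, B. Bordelon. Spectral dynamics in deep networks: feature learning, outlier escape, and learning rate transfer. Preprint, 2026.

[Mal12] C. Male. The norm of polynomials in large random and deterministic matrices. *Probab. Theory Related Fields*, 2012.

[MW26] A. Montanari, Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434.

[NMHO24] L. Noci, A. Meterez, T. Hofmann, A. Orvieto. Super consistency of neural network landscapes and learning rate transfer. *NeurIPS*, 2024.

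[Pas20] L. Pastur. On random matrices arising in deep neural networks: Gaussian case. arXiv:2001.06188.

[PSG17] J. Pennington, S. Schoenholz, S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry. *NeurIPS*, 2017.

[Y+21] G. Yang et al. Tuning large neural networks via zero-shot hyperparameter transfer. *NeurIPS*, 2021.

[Yan20] G. Yang. Tensor programs III: Neural matrix laws. arXiv:2009.10685.

[YH21] G. Yang, E. Hu. Tensor programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.

## Appendix A. Technical tools

Here the $G^l$ are independent $n\times n$ matrices with i.i.d. $\mathsf N(0,1/n)$ entries.

**Lemma A.1.** *Let $D_1,\dots,D_j$ be deterministic, uniformly bounded diagonal matrices. Suppose the points $((D_1)_{ii},\dots,(D_j)_{ii})$ have a limiting empirical law, and all lie in its support. Let $B_n$ be a fixed symmetric array of polynomials in these matrices, the $G^l$ and their transposes. Then the empirical spectral distribution of $B_n$ has a limit $\nu$, and $\lambda_1(B_n)\to\max\operatorname{supp}\nu$.*

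*Proof.* A family *converges strongly* if the normalized traces and norms of its polynomials converge to those of a family in a $C^*$-algebra with a faithful trace. By [CM14], strong convergence is preserved when independent Haar orthogonal matrices are adjoined. It extends to arrays of polynomials [Mal12], and then gives the stated conclusion.

Write $G^l=O_l\Delta_lO_l'$, with independent Haar matrices $O_l,O_l'$ and with the singular values in $\Delta_l$ in uniformly random order. The law of the singular values converges to the quarter-circle law on $[0,2]$, and their maximum tends to $2$. So the joint empirical law of all the diagonal matrices converges to a product measure, and all joint entries approach its support. This is strong convergence of the diagonal family. Now adjoin the $O_l,O_l'$. ∎

Let $Q$ be a word in the $G^l$, their transposes and bounded deterministic diagonal matrices. Consider the non-crossing pairings of its Gaussian letters that match each $G^l$ with a $(G^l)^{\mathsf T}$. For each such pairing, repeatedly replace an innermost pair, together with the diagonal matrix $D$ it encloses, by the scalar $\operatorname{Tr}D/n$. Let $\widehat Q$ be the sum of the resulting diagonal matrices.

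**Lemma A.2.** *For $\varepsilon>0$, large $n$, and deterministic unit vectors $w,w'$,*
$$\mathbb P\big(|\langle w,(Q-\widehat Q)w'\rangle|>\varepsilon\big)\le Ce^{-c(\varepsilon)n}.$$

*Proof.* In Wick's formula for $\mathbb EQ$, a pairing contributes a diagonal matrix, a factor $1/n$ per pair, and a trace per closed loop. The number of loops is at most the number of pairs, with equality exactly for the pairings above. So $\|\mathbb EQ-\widehat Q\|=O(1/n)$.

On the convex set $\{\max_l\|G^l\|\le3\}$, the function $\langle w,Qw'\rangle$ is $C/\sqrt n$-Lipschitz in the standardized entries. The complement has exponentially small probability. Apply Gaussian concentration to a Lipschitz extension. ∎

## Appendix B. Proof of Lemma 2.1

### B.1 Nondegeneracy of the limit recursion

We use induction over the queries. The *past* of a query is the σ-algebra generated by the earlier blocks of $\omega$.

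The condition $\bar\Sigma\succ0$ says that the $p$ inputs are linearly independent modulo the earlier inputs to the same side of the same matrix. Once established, it makes the next Gram matrix invertible. By (5) and (7), it also makes the resulting vector $\bar h^l(s)$ or $\bar g^{l-1}(s)$ a nondegenerate Gaussian in $\mathbb R^p$, given the past.

Neither $\phi$ nor $\phi'$ is almost everywhere constant. Hence, for $c\ne0$, neither $\sum_ac_a\phi(u_a)$ nor $\sum_ac_a\phi'(u_a)$ is almost everywhere constant on $\mathbb R^p$.

**Forward queries, $l\ge3$.** The earlier inputs are measurable for the past of the query that produced $\bar h^{l-1}(s)$. By the preceding observation, a nontrivial combination of the $\phi(\bar h^{l-1}_a(s))$ is not.

**Backward queries, $l=L$.** The inputs are $\bar v(s)\phi'(\bar h^L_a(s))$, and $\bar v(s)$ is known before $\bar h^L(s)$ is drawn. The same argument applies if $\mathbb P(\bar v(s)\ne0)>0$. For $s=0$ this is assumed. For $s\ge1$, the variable
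$$\bar v(s)=\bar v(s-1)-\sum_a\bar r_a(s-1)\phi(\bar h^L_a(s-1))$$
is conditionally nonconstant, by Assumption 2.

**Backward queries, $2\le l<L$.** The inputs are $\phi'(\bar h^l_a)\bar g^l_a$. Given the past of the query producing $\bar g^l$, a combination has positive variance whenever some $c_a\phi'(\bar h^l_a)\ne0$. This event has positive probability.

**Forward queries, $l=2$.** We first show that $\bar U(s)$ has a density and full support. This is clear for $s=0$. For $s\ge1$, let $\mathcal P$ be the past of the query producing $\bar g^1(s-1)$. Given $\mathcal P$, the vector $\bar U(s)$ is a nondegenerate Gaussian on the affine space $\bar U(s-1)+E$, where
$$E=\operatorname{span}\{x_b:\ \bar r_b(s-1)\,\phi'(\bar h^1_b(s-1))\ne0\}.$$
The space $E$ takes finitely many values, so Fubini's theorem shows that $\bar U(s)$ inherits a density. If $\bar U(s-1)$ lies in an open set, then so does $\bar U(s)$ with positive conditional probability. Full support is thus inherited too.

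Now let $F(u)=\sum_ac_a\phi(u\cdot x_a)$, and suppose $F(\bar U(s))$ is in the span of the earlier inputs. We claim that, for some $b$, the function $F$ is constant on the line $u+\mathbb Rx_b$ for a set of $u$ of positive Lebesgue measure. For $s=0$ this holds because $F\equiv0$. For $s\ge1$, choose $b$ with $\bar r_b(s-1)\ne0$. Then $x_b\in E$ with positive probability. Since $F(\bar U(s))$ is $\mathcal P$-measurable, $F$ is constant on $\bar U(s-1)+E$, and the claim follows.

It remains to deduce $c=0$.

- Suppose $\mathcal N\ne\emptyset$. By Assumption 1(a), almost every line in direction $x_b$ meets all the hyperplanes $\{u\cdot x_a=\zeta\}$, $\zeta\in\mathcal N$, at distinct points. At such a point only one term of $F$ can fail to be analytic. Hence every $c_a$ vanishes.
- Suppose $\mathcal N=\emptyset$. Then $\partial_{x_b}F\equiv0$ by analyticity. Fix $a$. For each $a'\ne a$, differentiate in a direction orthogonal to $x_{a'}$ but not to $x_a$. This gives $c_a\phi^{(p)}\equiv0$. A non-affine Lipschitz function is not a polynomial, so $c_a=0$.

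This completes the induction. Part (b) follows by drawing $\bar U(t),\bar h^2(t),\dots,\bar h^L(t)$ in order.

### B.2 Finite width

We prove (a) along the computation, together with the bound $|\bar z(\omega)|\le C(1+|\omega|)$.

If these statements hold for the vectors computed so far, their inner products converge by the law of large numbers. So do $f_a$, $r_a$ and the coefficients in (7), since the limiting Gram matrices are invertible. The statements are preserved by linear combinations with convergent coefficients, and by the Lipschitz map $\phi$.

They are also preserved by $(h,g)\mapsto\phi'(h)g$. Indeed, $\phi'$ is bounded and almost surely continuous at $\bar h$. For a uniformly random index $i$, the error therefore tends to zero in probability, and it is dominated by $C(1+|\omega_i|)$. This proves (a).

For (c), note that $\max_i|\omega_i|\le C\sqrt{\log n}$ w.h.p. So the diagonal entries of $\Pi_X$ and $\Pi_Y$ are $O(\log n/n)$. Given the earlier answers, row $i$ of a forward answer is Gaussian with covariance $(\Pi_Y^\perp)_{ii}\Sigma$. W.h.p. this is nondegenerate for all $i$, and the same holds for backward answers. This proves (c) for $l\ge2$.

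For $l=1$, the increment of $h^1_{a,i}$ is a linear form in row $i$ of $g^1$, with coefficients known before that row is drawn. It is therefore zero or has a conditional density. Induction on time concludes the proof. ∎

## Appendix C. Proof of Theorem 1

Substitute (5) and (6) into $P_n$, replace all coefficients by their limits, and symmetrize. This changes $P_n$ by $o_P(1)$ in norm. So we may take $P_n$ to be a fixed array of polynomials in the $G^l$, their transposes, the $D^l_a$ and rank-one matrices. We condition on $(\omega_i)_i$ when applying Appendix A.

**Step I. Test vectors.** Allow also the letters $\operatorname{diag}(\psi(\omega_i))$, with $\psi$ bounded. A *test vector* is a fixed linear combination of vectors $Qz$. Here $Q$ is a word, and $z$ is a trajectory vector or has entries $\zeta(\omega_i)$ with $\zeta\in\mathcal H$. For arrays we use tuples of test vectors. Each test vector $w$ has a counterpart $\bar w$, obtained by barring. We claim that
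$$\langle w,w'\rangle\to\langle\bar w,\bar w'\rangle .\tag{9}$$

Rank-one letters split an inner product into factors. It therefore suffices to treat $\langle z,Qz'\rangle$ for words without them. By Lemma A.2, this equals $\langle z,\widehat Qz'\rangle+o_P(1)$. By Lemma 2.1, it converges to the same expression with averages replaced by expectations.

On $\mathcal F$, expand each $\bar G^l$ and its adjoint into the operators $b_j,b_j^*$. These satisfy $b_j^*\mathcal H=0$ and $b_j^*\psi b_{j'}=\mathbf 1_{j=j'}\mathbb E\psi$. So $\langle\bar z,\bar Q\bar z'\rangle$ is the same sum over non-crossing pairings, which proves (9).

The vectors $\bar w$ are dense in $\mathcal F$. Indeed they include $\mathcal H$, and for $w$ at level $m$,
$$\psi\bar G^lw=\psi\otimes e_{l,+}\otimes w+(\text{a vector of lower level}).$$
The adjoint of $\bar G^l$ produces $e_{l,-}$ in the same way. Density follows by induction on $m$.

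Since $P_n$ maps test vectors to test vectors, (9) and the definition of $\lambda_k$ give
$$\lambda_k(P_n)\ge\lambda_k(\bar P)-o_P(1).$$

**Step II. The independent part.** Let $B_n$ be obtained from $P_n$ by setting the rank-one letters to zero. Then
$$P_n=B_n+F_n,\qquad F_n=\sum_{j\le j_0}u_j(u_j')^*,$$
with test vectors $u_j,u_j'$.

By Lemma 2.1(c), w.h.p. every joint diagonal entry of the $D^l_a$ is the value at a continuity point of the map that defines the $\bar D^l_a$ from $(\bar U,\bar h^2,\dots,\bar h^L)$. By the full support in Lemma 2.1(b), this value lies in the support of their law. Lemma A.1 thus applies, along almost surely convergent subsequences. It gives $\lambda_1(B_n)\to\lambda_+:=\max\operatorname{supp}\nu$.

We next show that $\lambda_+\le\lambda_k(\bar P)$. The last Gaussian block of $\omega$ is independent of the $\bar D^l_a$. Choose infinitely many orthonormal functions $\chi_m$ of that block, and place $\chi_m$ in coordinate $j$ of the array.

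By the pairing formula, the spectral measure $\nu_j$ of $\bar B$ at this vector does not depend on $m$. The same formula shows that the cyclic subspaces for different $m$ are orthogonal, and that $\nu$ is the average of the $\nu_j$. Hence $\lambda_+$ lies in the essential spectrum of $\bar B$. Since $\bar P-\bar B$ has finite rank, it lies in the essential spectrum of $\bar P$. So $\lambda_+\le\lambda_k(\bar P)$.

**Step III. No other outliers.** Fix $\varepsilon>0$ and suppose that $\lambda_k(P_n)\ge\lambda_k(\bar P)+\varepsilon$. Work on the event that $\|B_n\|$, $\|P_n\|$, $\|u_j\|$, $\|u_j'\|$ are at most $C$ and $\lambda_1(B_n)\le\lambda_++\varepsilon/2$.

Each of the top $k$ orthonormal eigenvectors $w$ has an eigenvalue $\lambda\ge\lambda_++\varepsilon$, and
$$w=(\lambda-B_n)^{-1}F_nw=\sum_{m\ge0}\frac{(B_n+C)^m}{(\lambda+C)^{m+1}}\sum_ju_j\langle u_j',w\rangle .$$
The series converges geometrically, uniformly in $n$. Given $\varepsilon'>0$, truncate it at a fixed order $m_0$ with error at most $\varepsilon'$. The truncations are combinations of the finitely many test vectors $(B_n+C)^mu_j$, $m\le m_0$. Their coefficients are random but bounded.

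Form the same combinations of the barred vectors. By (9), their Gram matrix is $I_k+O(\varepsilon')+o_P(1)$. The matrix of $\bar P$ on them is at least $(\lambda_k(\bar P)+\varepsilon)I_k$, up to an error of the same order. For small $\varepsilon'$ this contradicts the definition of $\lambda_k(\bar P)$. So the supposed event has vanishing probability. ∎

## Appendix D. Proofs of Theorems 2 and 3

### D.1 Piecewise linear activations

By (3) and Lemma 2.1(c), w.h.p. $H_n=T^*MT$. Its nonzero eigenvalues, with multiplicities, are those of $S^{1/2}MS^{1/2}$. Its kernel has dimension at least $n^2-2pLn$. Hence, for large $n$,
$$\lambda_k(H_n)=\max\{0,\lambda_k(S^{1/2}MS^{1/2})\}.$$

By (2)–(4), both $S$ and $M$ are arrays of the kind covered by Theorem 1. In particular $\bar S\succeq0$. Approximate the square root uniformly, on an interval containing the spectra of $S$ and $\bar S$ w.h.p., by a polynomial $\pi$. Apply Theorem 1 to $\pi(S)M\pi(S)$ and let the approximation error tend to zero. This proves Theorem 2(a). ∎

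### D.2 Curved activations

**Step I. Reduction to few neurons.** Let $N\dot\theta=(\dot h^l_a)_{l,a}$. Let $\Gamma$ be diagonal with entries $\rho_ag^l_{a,i}\phi''(h^l_{a,i})$. Then (3) reads
$$H_n=T^*MT+N^*\Gamma N .$$
W.h.p. $\|T^*MT\|$ and $\|N\|$ are bounded, and $\|\Gamma\|\le C\sqrt{\log n}$ by Lemma 2.1(a). This gives the upper bound in (b).

Let $I=\{i:|\omega_i|>(\log n)^{1/4}\}$, so that $|I|=o_P(n)$. Let $P_I$ restrict every block to the coordinates in $I$, and put $\Gamma_I=P_I\Gamma P_I$. Then w.h.p.
$$\|H_n-N^*\Gamma_IN\|\le C(\log n)^{1/4}.\tag{10}$$

**Step II. Orthogonality of these neurons.** The set $I$ is independent of the $G^l$, and the unit sphere of $\mathbb R^I$ has a $1/4$-net of size $e^{o(n)}$. For a word $Q$ without rank-one letters and a trajectory vector $z$, Lemma A.2 therefore gives
$$\|P_I(Q-\widehat Q)P_I\|\to0,\qquad\|P_I(Q-\widehat Q)z\|\to0 .$$
Also $\|P_I\widehat Qz\|\le C\|P_Iz\|\to0$, by Lemma 2.1(a). So $\|P_IQ'\|\to0$ for every word $Q'$ that contains a rank-one letter.

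We apply this to the array $NN^*$. Put $J^{l,j}_a=G^lD^{l-1}_a\cdots G^{j+1}D^j_a$, with $J^{l,l}_a$ the identity. Put $\kappa^1_{ab}=x_a\cdot x_b$ and $\kappa^j_{ab}=\langle z^{j-1}_a,z^{j-1}_b\rangle$. By (2) and (4), once rank-one letters are dropped, the block of $NN^*$ with indices $(l,a),(l',b)$ is
$$\sum_{j\le\min(l,l')}\kappa^j_{ab}\,J^{l,j}_a(J^{l',j}_b)^{\mathsf T}.$$
If $l\ne l'$, there is no admissible pairing. If $l=l'$, each term has exactly one, and the resulting scalars sum to $\Theta^l_{ab}+o_P(1)$. Thus
$$\Big\|P_INN^*P_I-\bigoplus_{l,\ i\in I}\Theta^l\Big\|\to0 .$$

The nonzero eigenvalues of $N^*\Gamma_IN$ are those of $(P_INN^*P_I)^{1/2}\Gamma_I(P_INN^*P_I)^{1/2}$. The square root is norm continuous, so this matrix is within $o_P(\sqrt{\log n})$ of $\bigoplus_{l,i\in I}\mathsf C^l_i$. The blocks with $i\notin I$ have norm $O((\log n)^{1/4})$. Together with (10), this proves (8).

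**Step III. The lower bound.** Choose $b$ with $\bar\rho_b\ne0$. Testing $\mathsf C^1_i$ on the unit vector $(\Theta^1)^{1/2}e_b/|x_b|$ gives
$$\lambda_1(\mathsf C^1_i)\ge m_i:=\sum_a\bar\rho_a\frac{(x_a\cdot x_b)^2}{|x_b|^2}\,\phi''(h^1_{a,i})\,g^1_{a,i}.$$
Write $\omega_i=(\omega_i^-,\xi_i)$, where $\xi_i$ is the block drawn at the last query. By (5), (7) and Lemma 2.1(a), row $i$ of $g^1(t)$ equals $\Sigma^{1/2}\xi_i+O(1+|\omega_i^-|)$, with $\Sigma\to\bar\Sigma\succ0$.

Since $\phi$ is not piecewise linear, $|\phi''|\ge c_1>0$ on some open interval. By Lemma 2.1(a) and (b), for a large constant $C_1$ there are w.h.p. at least $cn$ indices with $h^1_{b,i}$ in that interval and $|\omega_i^-|\le C_1$. These indices are determined before the $\xi_i$ are drawn.

For these indices, $m_i$ is a bounded term plus a centered Gaussian of variance at least $c$. The Gaussians are conditionally independent. So w.h.p. at least $k$ of the $m_i$ exceed $c\sqrt{\log n}$. With (8), this proves (b).

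**Step IV. Initialization.** At $t=0$, the variable $\bar g^L=\bar v$ is a centered Gaussian independent of the forward pass. If $\bar g^{l+1}$ has this property, then $\mathbb E[\bar h^{l+1}_a\bar\delta^{l+1}_b]=0$. Hence $\bar\Lambda_2=0$ in the next backward query, and $\bar g^l$ has the property too.

Thus, uniformly in $i$, row $i$ of $g^l$ is a fixed linear image of a standard Gaussian vector $\xi^l_i$, up to $o_P(\sqrt{\log n})$. The $\xi^l_i$ are independent of the forward pass. Moreover,
$$\lambda_1(\mathsf C^l_i)=\max_w\sum_a\bar\rho_a\phi''(h^l_{a,i})w_a^2\,g^l_{a,i}.$$
The upper bound in (c) follows from $\max_i|\xi^l_i|\le(1+o_P(1))\sqrt{2\log n}$.

For the lower bound, fix a nearly optimal triple $(l,h,w)$. A positive fraction of the neurons of layer $l$ have preactivations in any given neighborhood of $h$. The $k$-th largest of $cn$ independent standard Gaussians is $(1+o_P(1))\sqrt{2\log n}$. Continuity of $\phi''$ at the coordinates of $h$ completes the proof. ∎

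### D.3 Proof of Theorem 3

Put $e=f-y$. A step has length $\eta(e^{\mathsf T}Ke/p)^{1/2}$. So for fixed $t\ge t_0$,
$$\|\theta(t)-\theta(t_0)\|\le C\sum_{s\ge t_0}|\bar e(s)|+o_P(1),\tag{11}$$
with $C$ independent of $t$ and $t_0$.

On a fixed ball around $\theta(0)$, the preactivations are Lipschitz in $\theta$, uniformly in $n$. The function $\phi'$ is bounded and Lipschitz. Splitting the entries of $g$ at a level $m\ge1$ and using downward induction on $l$, we get
$$\|g^l_a(\theta')-g^l_a(\theta)\|\le Cm\|\theta'-\theta\|+C\sum_{j>l}\big\|g^j_a(\theta)\mathbf 1_{|g^j_a(\theta)|>m}\big\| .\tag{12}$$
The same bound holds for $\nabla f_a$, with the sum over all $j$.

Let $n\to\infty$ in (11) and (12). Downward induction on $l$ shows that $(\bar g^l_a(t))_t$ is Cauchy in $L^2$, and hence uniformly square integrable. This has two consequences. First, $\bar K(t)$ converges to some $K_\infty$ with spectrum in $(0,2/\eta)$. Second, for each $\varepsilon>0$ there is a radius $\varrho$, independent of $t_0$, such that w.h.p. each $\nabla f_a$ varies by at most $\varepsilon$ on the ball of radius $\varrho$ around $\theta(t_0)$.

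Take $\varepsilon$ small and then $t_0$ large. While the iterates stay in this ball,
$$K(t)=K_\infty+O(\varepsilon),\qquad e(t+1)=\big(I-\eta K_\infty+O(\varepsilon)\big)e(t).$$
Thus $|e(t+1)|\le\gamma|e(t)|$, with $\gamma<1$ independent of $\varepsilon$. The total displacement is at most $C|e(t_0)|/(1-\gamma)<\varrho$. By induction, the iterates never leave the ball.

The first term of (3) has top eigenvalue $\lambda_1(K(t))$. The other terms have norm at most $C\sqrt n\,|e(t)|$, because $\max_i|g_i|\le\sqrt n\|g\|$. For large $C_0$ they vanish uniformly over $t\ge C_0\log n$. Since $\varepsilon$ is arbitrary, the theorem follows.

Finally, suppose $v(0)$ is centered. Then $\bar f(0)=0$. Also $\bar K(0)\succ0$, because the $\bar z^L_a(0)$ are linearly independent. If $\eta<2/\lambda_1(\bar K(0))$ and $|y|$ is small, the contraction argument applies with $t_0=0$, using (12) only at $\theta(0)$. Letting $n\to\infty$ then gives Assumption 3. ∎
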